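# How Many Best Bases Does an Image Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

CART prunes one tree at every value of its complexity penalty. Dyadic CART chooses a new tree, and hence a new anisotropic Haar basis, for each value. We ask what is lost when only $r$ trees are allowed. The trees are designed with full knowledge of the object, and for each penalty the best pruning of the best of them is used.

For $n\times n$ arrays, the worst-case loss in penalized sum of squares is a factor $n^{1/(r+2)}$, up to logarithmic terms uniform in $r$. Thus every array has a basis in the library that is within about $n^{1/3}$ of ideal at all noise levels, and some arrays have none better. Order $\log n/\log\log n$ bases are necessary and sufficient for a logarithmic loss.

For arrays with $N$ entries in dimension $d$, an elementary argument bounds the loss by $N^{1/(r+1)}$. We show that this exponent is sharp as $d\to\infty$, even for binary features.

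**Key Words and Phrases.** Dyadic CART, Best Orthogonal Basis, Cost-Complexity Pruning, Ideal Risk, Nested Partitions, Pointer Functions.

## 1 Introduction

In the CART method [4], one grows a single large tree. Varying the complexity penalty then produces a nested family of prunings, from which a model is selected.

In Donoho's Dyadic CART [8], the penalized criterion is minimized over all recursive partitions with midpoint splits. Donoho showed that this amounts to selecting a basis from a library of anisotropic Haar bases and pruning within it. He also showed that each anisotropic smoothness class has a best basis, which does not depend on the noise level.

We ask whether an individual object has a best basis in this sense and, if not, how many bases it needs.

### 1.1 The Price of $r$ Trees

Let $f$ be a real array on $\{0,\dots,n-1\}^d$, where $n=2^\ell\ge2$, and put $N=n^d$. For a recursive dyadic partition $P$, let $|P|$ be its number of cells and $f_P$ the array of cell averages. Set

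$$K(\lambda)=\min_P\ \|f-f_P\|^2+\lambda|P|,\qquad \lambda>0. \tag{1.1}$$

For a tree $T$ of midpoint splits carried down to single pixels, let $K_T(\lambda)$ be the same minimum over the prunings of $T$.

If $f$ is the data, $K(\lambda)$ is the criterion minimized by Dyadic CART. If $f$ is a signal observed in white noise of variance $\sigma^2$, averaging over $P$ has risk $\|f-f_P\|^2+\sigma^2|P|$. So $K(\sigma^2)$ is the ideal risk of [8], which Dyadic CART attains within a factor $O(\log N)$.

The *price of $r$ trees* is

$$\Lambda_r(n,d)=\sup_f\ \min_{T_1,\dots,T_r}\ \sup_{\lambda>0}\ \frac{\min_iK_{T_i}(\lambda)}{K(\lambda)}.$$

The trees may depend on $f$ in any way, so a lower bound applies to every rule for growing them. In dimension one there is only one tree, and the price is 1. Our main result treats the plane.

**Theorem 1.1** *There are absolute constants $c,C>0$ such that, for all dyadic $n\ge2$ and all $r\ge1$,*

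$$c\,(\log n)^{-2}\,n^{1/(r+2)}\ \le\ \Lambda_r(n,2)\ \le\ C\,(\log n)^{4/3}\,n^{1/(r+2)}.$$

In terms of $N$, the planar exponent is $1/(2r+4)$. In high dimensions it is more than twice as large.

**Theorem 1.2** *For each $r\ge1$ there is a constant $C_r$ such that, for all dyadic $n\ge2$ and all $d\ge1$,*

$$N^{\frac1{r+1}-C_rd^{-1/5}}\ \le\ \Lambda_r(n,d)\ \le\ N^{\frac1{r+1}}.$$

The lower bound of the first theorem and the upper bound of the second answer the question in the title.

**Corollary 1.3** *Fix $A>0$. The least $r$ with $\Lambda_r(n,2)\le(\log n)^A$ is of order $\log n/\log\log n$.*

### 1.2 Plan of the Paper

Section 2 relates trees to bases and proves the upper bound of Theorem 1.2. Section 3 proves the planar lower bound. Sections 4 through 6 construct and analyze trees attaining the planar upper bound. Section 7 treats high dimensions. Section 8 discusses extensions and earlier work. Four lemmas are proved in the Appendix.

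## 2 Trees, Prunings and Bases

A *tree* starts from the whole array and repeatedly bisects a box along one coordinate. The boxes that occur are its *nodes*. Two nodes are disjoint or nested. The leaves form a partition, which we denote by the same letter as the tree. A tree is *complete* if its leaves are pixels. A *pruning* deletes the descendants of some nodes.

A complete tree $T$ defines an orthonormal basis, consisting of a constant and one Haar function for each split node. Let $\vartheta_R$ be the Haar coefficients of $f$. If arbitrary coefficients may be kept or killed, the analogue of $K_T(\lambda)$ is

$$\widetilde K_T(\lambda)=\lambda+\sum_R\min(\vartheta_R^2,\lambda).$$

Keeping the coefficients with $\vartheta_R^2>\lambda$, together with their ancestors, gives a pruning. Hence

$$\widetilde K_T(\lambda)\le K_T(\lambda)\le \log_2(N)\,\widetilde K_T(\lambda).$$

Both theorems therefore hold for keep-or-kill ideal risk, with one more factor of $\log N$ on each side.

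For the upper bound of Theorem 1.2, put $\rho=N^{1/(r+1)}$. For $1\le i\le r$, let $T_i$ be a completion of the most accurate partition with at most $\rho^i$ cells. Suppose the minimizer in (1.1) has between $\rho^{i-1}$ and $\rho^i$ cells. If $i\le r$, then $T_i$ has a pruning that is at least as accurate and at most $\rho$ times as large. If $i=r+1$, the partition into pixels has these properties.

## 3 Lower Bound in the Plane

### 3.1 Two Penalties in Conflict

We first work on the unit square. Let $\rho=2^a$, $k$ and $s$ be powers of two, each at least 4. Divide the $y$-axis into $\rho$ equal *blocks*, and call the lowest fraction $1/\rho$ of each block its *ribbon*. Let $Y$ be the union of the ribbons.

Let $u(x)$ alternate between $\pm1$ on $k$ equal intervals. Let $v(y)$ alternate between $\pm1$ on $s$ equal parts of each ribbon. For amplitudes $\alpha,\beta>0$, define

$$G(x,y)=\begin{cases}\alpha\,u(x),&y\notin Y,\\ \beta\,v(y),&y\in Y.\end{cases}$$

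A block minus its ribbon is a union of $a$ dyadic intervals. So the following approximations are available on recursive dyadic partitions.

| Approximant | Cells | Squared error at most |
|---|---|---|
| $0$ | $1$ | $\alpha^2+\beta^2/\rho$ |
| $\alpha u$ | $k$ | $(\alpha^2+\beta^2)/\rho$ |
| $\alpha u\,1_{\{y\notin Y\}}$ | $\rho(ka+1)$ | $\beta^2/\rho$ |
| $G$ | $\rho(ka+s)$ | $0$ |

The second approximation splits $x$ first, and the fourth splits $y$ first. No tree can imitate both.

**Lemma 3.1** *Consider any tree of axis-parallel cuts, not necessarily at midpoints, whose leaves have width at most $1/k$. At least one of the following holds.*

1. *Every $g$ constant on the cells of a pruning with at most $k\rho/192$ cells has $\int|G-g|^2\ge\alpha^2/24$.*
2. *Every $g$ constant on the cells of a pruning with at most $k\rho s/192$ cells has $\int|G-g|^2\ge\beta^2/(12\rho)$.*

### 3.2 Pairwise Conflict of $r+1$ Penalties

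Let $\rho=2^a$ be the largest power of two with $\rho^{r+2}\le n$. Let $W$ be the least power of two that is at least $r(r+1)/2$. We show that

$$\Lambda_r(n,2)\ge\frac{\rho}{192\,W(a+3)}. \tag{3.1}$$

We may assume $\rho\ge4$ and $W\le\rho^2$, since otherwise the right side is below 1.

Divide the array into $W$ equal vertical strips. For each pair $1\le i<j\le r+1$, fill one strip with a rescaled copy of $G$ having

$$k=\rho^i,\qquad s=\rho^{j-i},\qquad \alpha^2=\rho^{1-i},\qquad\beta^2=\rho^{2-j}.$$

This copy is constant on pixels, because $k\le\rho^r\le n/W$ and $\rho^2s\le n$. Fill unused strips with zero. Multiply the array by a constant so that sums of squares over a strip equal integrals over the unit square.

Put $\lambda_m=\rho^{-2m}$ for $1\le m\le r+1$. In strip $(i,j)$, use the first, second, third or fourth row of the table according as $m<i$, $m=i$, $i<m<j$ or $m\ge j$. In every case the error is at most $2\rho^{-m}$, and there are at most $(a+1)\rho^m$ cells. Therefore

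$$K(\lambda_m)\le W(a+3)\rho^{-m}.$$

Call a complete tree $T$ *good for $m$* if $K_T(\lambda_m)<\rho^{1-m}/192$. Restrict $T$ to strip $(i,j)$. A pruning restricts to a pruning with no more cells, so Lemma 3.1 applies. Since

$$\lambda_ik\rho=\alpha^2=\rho^{1-i},\qquad \lambda_jk\rho s=\beta^2/\rho=\rho^{1-j},$$

$T$ cannot be good for both $i$ and $j$. Each tree is thus good for at most one index, and any $r$ trees leave some index uncovered. This proves (3.1).

We have $\rho>n^{1/(r+2)}/2$, and $W(a+3)\le7\ell^2$ when $r\le\ell$. When $r>\ell$, we have $n^{1/(r+2)}<2$, and the bound $\Lambda_r\ge1$ suffices. The lower bound of Theorem 1.1 follows.

## 4 Comparing Two Partitions

Fix an $n\times n$ array $f$. Write dyadic rectangles as $R=I\times J$. An *$x$-split* halves $I$, and a *$y$-split* halves $J$. Every statement in this section also holds with the coordinates exchanged.

A row $I\times\{y\}$ of $R$ is *unbroken* by a tree $P$ if it lies in one leaf of $P$. Otherwise $P$ *breaks* it. We use the same terms for columns.

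If $R$ lies in no leaf of $P$, the smallest node containing it is either an $x$-split node $I\times J^+$ or a $y$-split node $I^+\times J$. We say that $P$ *votes* for $x$ or for $y$ at $R$, respectively. A tree voting for $x$ breaks every row of $R$.

**Lemma 4.1** *Let $I\subseteq I^+$ and $J\subseteq J^+$ be dyadic intervals.*

*(a) No tree has both an $x$-split node $I\times J^+$ and a $y$-split node $I^+\times J$.*

*(b) If $P$ has the node $I^+\times J$ and breaks a row of $I\times J$, then $P$ has an $x$-split node $I\times J'$ with $J'\subseteq J$.*

For each *level* $j\ge0$, put

$$e_j=\min_{|P|\le2^j}\|f-f_P\|^2.$$

Write $\|\cdot\|_R$ for the $\ell^2$ norm on $R$, and let $V(R)=\min_c\|f-c\|_R^2$. The quantity $V(R)$ is nondecreasing in $R$.

**Lemma 4.2** *There are trees $P_j$ with $|P_j|\le2^j$, and measures $\mu_j$ on the pixels of total mass at most $4e_j$, such that*

$$\|f-f_{P_i}\|_R^2\le\mu_j(R)\qquad\text{for all }R\text{ and all }i\ge j.$$

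We fix these trees and measures. The next lemma says that if two accurate partitions disagree strongly about direction, then $f$ is nearly constant.

**Lemma 4.3** *Let $i,i'\ge j$ and $h\ge1$. Suppose $P_i$ leaves every row of $R$ unbroken, and $P_{i'}$ leaves at least a fraction $1/h$ of its columns unbroken. Then $V(R)\le9h\,\mu_j(R)$.*

## 5 Construction of the Trees

By Section 2 we may assume $n\ge8$. From here through Section 6, $\rho=2^a$ is the least power of two with

$$\rho^{r+2}\ge16\,\ell\,n. \tag{5.1}$$

Then $1\le a\le\ell$.

We divide the levels into bands and assign the bands to the $r$ trees in rotation. Cuts made for one band can multiply the cells needed for a later band of the same tree. We limit this by ending each band just before the error falls quickly. The accuracy of the next few levels then permits a large value of $h$ in Lemma 4.3.

### 5.1 Bands

Put $b_0=0$. As long as $b_t\le2\ell$, choose

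$$c_t\in\operatorname*{argmax}_{b_t+a\,\le\, j\,\le\, b_t+2a}2^je_j,\qquad b_{t+1}=c_t+1. \tag{5.2}$$

*Band $t$* consists of the levels $b_t,\dots,c_t$. Its *working levels* are $b_t,\dots,b_t+a$, and its *guide* is $F_t=P_{b_t+a}$. Note that $b_{t+1}>b_t+a$. For a working level $j$ of band $t$, put

$$h_j=\rho\,\max(1,2^{j+a-c_t}).$$

Within a band, $h_j$ is nondecreasing and at least $\rho$.

**Lemma 5.1** *Let $m$ be a level of band $t$, and let $j=\min(m,b_t+a)$. Then $e_j\le\rho e_m$ and $h_je_{j+a}\le\rho e_m$.*

**Proof.** The first claim is clear if $j=m$. Otherwise $j=b_t+a$, and (5.2) gives $e_j\le\rho e_{c_t}\le\rho e_m$.

If $j+a\ge c_t$, then (5.2) gives $h_je_{j+a}\le\rho e_{c_t}\le\rho e_m$. If $j+a<c_t$, then $j=m$ and $h_j=\rho$, so the second claim is again clear. $\square$

### 5.2 The Splitting Rule

The *doubles* of $R$ are the at most two dyadic rectangles of which $R$ is a half. For a working level $j$, call $R$ *$j$-settled* if

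$$V(R')\le9\mu_j(R')+9h_j\,\mu_{j+a}(R') \tag{5.3}$$

holds for $R'=R$ or for a double $R'$ of $R$. Pixels are settled. So is any rectangle inside a leaf of some $P_i$ with $i\ge j$. Hence all these $P_i$ have a vote at an unsettled rectangle.

Give band $t$ the *color* $t \bmod r$. We build one tree $T$ for each color. Start from the root and run one *stage* for each working level of that color, in increasing order. In stage $j$, belonging to band $t$, keep splitting any leaf $R$ that is not $j$-settled, as follows.

1. If a side of $R$ is longer than $n/\rho$, split its longer side, choosing $x$ in a tie. Call such a node *large*.
2. Otherwise, consider the bands $t'>t$ of the same color. Put
$$\theta(j,t')=\begin{cases}h_j,&t'=t+r,\\ \rho,&t'>t+r.\end{cases}$$
The guide $F_{t'}$ *insists* at $R$ if it leaves unbroken at least a fraction $1/\theta(j,t')$ of the rows, or at least that fraction of the columns. If some guide insists, follow the vote of the insisting guide with the largest $t'$.
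3. If no guide insists, follow the vote of $P_{j+a}$.

Each stage terminates. Let $T^{(j)}$ be the tree at the end of stage $j$. After the last stage, complete the tree arbitrarily. Every $T^{(j)}$ is a pruning of the resulting tree $T$.

## 6 Near-Optimality of the Trees

### 6.1 Size

**Lemma 6.1** *The number $\nu_j$ of nodes split in stage $j$ is at most $32\,\ell\rho\,2^j$.*

**Proof.** We use induction over the stages. Let $j$ belong to band $t$, and put

$$\mathcal Q=\{P_j,P_{j+1},\dots,P_{j+a}\}.$$

These trees have fewer than $2\rho2^j$ split nodes in total. They include $F_t$, and they include $P_{i+a}$ for every working level $i\le j$ of band $t$.

Let $R=I\times J$ be split in stage $j$, so that $R$ is not $j$-settled. Put $R$ in the first of the following five classes that applies.

*Class 1: $R$ is large.* Since $R$ lies in no leaf of $P_j$, one of the fewer than $2^j$ cuts of $P_j$ passes through its interior. An axis-parallel line passes through at most $\sum_{q<a}(2^q+2^{q+1})<3\rho$ large nodes. This class has at most $3\rho2^j$ members.

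*Class 2: $R$ contains a split node of a tree in $\mathcal Q$.* A rectangle is contained in at most $2\ell$ split nodes of $T$. This class has at most $4\ell\rho2^j$ members.

Suppose $R$ is in neither class. By Lemma 4.1(b), a tree of $\mathcal Q$ voting for $y$ at $R$ leaves all rows unbroken. Likewise, one voting for $x$ leaves all columns unbroken. If both votes occurred, Lemma 4.3 with $h=1$ would make $R$ settled. So the vote is unanimous. We describe the case of a vote for $y$; the totals below include both cases.

Every tree in $\mathcal Q$ now has a $y$-split node $I^+\times J$ with $I^+\supsetneq I$. Let $I^*$ be the dyadic parent of $I$, so that $I^*\subseteq I^+$. Let $R^*=I^*\times J^*$ be the ancestor of $R$ in $T$ at which $I^*$ was halved. By Lemma 4.1(a),

$$\text{no tree in }\mathcal Q\text{ votes for }x\text{ at }R^*. \tag{6.1}$$

*Class 3: some tree in $\mathcal Q$ breaks a row of $I^*\times J$.* By Lemma 4.1(b), that tree has an $x$-split node $I^*\times J'$ with $J'\subseteq J$. Given this node, there are two choices for $I$. There are at most $\ell$ choices for $J$, since $|J|\ge2$. This class has at most $4\ell\rho2^j$ members.

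*Class 4: $R^*$ is large.* Then $|I|=n/\rho$, which leaves $\rho$ choices for $I$. The interval $J$ is halved somewhere in $P_j$, which leaves fewer than $2^j$ choices. This class has at most $2\rho2^j$ members.

*Class 5: all remaining nodes.* Here every tree in $\mathcal Q$ leaves every row of $I^*\times J$ unbroken. Let $i\le j$ be the stage in which $R^*$ was split.

We claim that no guide of a band later than $t$ insisted at $R^*$. Otherwise the split was decided by such a guide $F_{t'}$, which voted for $x$. That guide leaves unbroken at least a fraction $1/\theta(i,t')$ of the columns of $R^*$, and hence of $I^*\times J$. Either $\theta(i,t')=\rho$, or $i$ belongs to band $t$ and $\theta(i,t')=h_i$. In both cases $\theta(i,t')\le h_j$. Also $b_{t'}+a\ge j+a$. Lemma 4.3, applied to $P_{j+a}$ and $F_{t'}$, gives

$$V(I^*\times J)\le9h_j\,\mu_{j+a}(I^*\times J).$$

Since $I^*\times J$ is a double of $R$, this makes $R$ settled, a contradiction.

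It follows that $i$ belongs to a band earlier than $t$. Otherwise rule 3 would have applied, and $P_{i+a}\in\mathcal Q$ would have voted for $x$, contrary to (6.1). Moreover, $F_t$ did not insist at $R^*$, since it would then have decided the split, again contrary to (6.1).

So $F_t$ leaves fewer than $n/(\rho\,\theta(i,t))$ rows of $R^*$ unbroken. The interval $J$ consists of such rows and has at least two elements. A nonempty set of $q$ integers contains fewer than $q$ dyadic intervals of length at least two. Allowing two choices for $I$, and using the induction hypothesis, we bound the size of Class 5 by

$$\sum_i\nu_i\,\frac{2n}{\rho\,\theta(i,t)}\ \le\ 64\,\ell n\sum_i\frac{2^i}{\theta(i,t)}. \tag{6.2}$$

The sums run over the working levels of bands $t-r,\ t-2r,\dots$.

Band $t-r$ has $a+1$ working levels, and $c_{t-r}\le j-(r-1)a$. Each of these levels contributes

$$\frac{2^i}{h_i}\le\frac{2^{c_{t-r}}}{\rho^2}\le2^j\rho^{-r-1}.$$

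The working levels of still earlier bands satisfy $i\le j-(2r-1)a\le j-ra$ and have $\theta(i,t)=\rho$. Together they contribute at most $2\cdot2^j\rho^{-r-1}$. By $a+3\le4\ell$ and (5.1), the right side of (6.2) is at most

$$64\,\ell n\,(a+3)\,2^j\rho^{-r-1}\le16\,\ell\rho2^j.$$

The five classes have at most $29\,\ell\rho2^j$ members in all. $\square$

Summing over the stages gives

$$|T^{(j)}|\le65\,\ell\rho\,2^j. \tag{6.3}$$

### 6.2 Error

Every leaf $R$ of $T^{(j)}$ has a rectangle $R'\supseteq R$ satisfying (5.3). A pixel $(x,y)$ lies in at most $2\ell$ of the horizontal doubles of leaves. Indeed, there are $\ell$ choices for the doubled side containing $x$, two choices for its half, and at most one leaf with that half as its $x$-side at height $y$. The same bound holds vertically.

The rectangles $R'$ therefore cover each pixel at most $4\ell+1\le5\ell$ times. By Lemma 4.2,

$$\|f-f_{T^{(j)}}\|^2\le\sum_RV(R')\le180\,\ell\,(e_j+h_je_{j+a}). \tag{6.4}$$

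### 6.3 Completion of the Proof of Theorem 1.1

Given $\lambda$, let $P$ attain (1.1), and choose $m$ with $2^{m-1}<|P|\le2^m$. Since $m\le2\ell$, it lies in some band $t$. Take the tree $T$ of that color, and put $j=\min(m,b_t+a)$. By (6.3), (6.4) and Lemma 5.1,

$$K_T(\lambda)\le360\,\ell\rho\,e_m+130\,\ell\rho\,\lambda|P|\le360\,\ell\rho\,K(\lambda).$$

Finally, $\rho\le2(16\ell n)^{1/(r+2)}\le2(16\ell)^{1/3}n^{1/(r+2)}$. $\square$

## 7 High Dimensions

We prove the lower bound of Theorem 1.2. Fix $r$. We may assume $d$ is large, since smaller $d$ are covered by increasing $C_r$.

A midpoint split reads the next binary digit of one coordinate, so a tree is a query algorithm. We use a family of mutually exclusive tests. Each test is cheap, but finding the one that passes can require reading all of them. The tests and the adversary below come from the pointer function of Göös, Pitassi and Watson [9].

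### 7.1 The Array

Put

$$p=\lfloor d^{1/5}\rfloor,\qquad w=\Big\lfloor\frac{d-rp}{(r+1)p^2}\Big\rfloor,\qquad U=pw\ell,\qquad M=2(p^2+1).$$

For large $d$ we have $p\ge3$ and $w\ge M$. We use three disjoint groups of coordinates.

*Selector.* The leading digits of $rp$ coordinates specify a set $S\subseteq\{1,\dots,rp\}$.

*Table.* Each entry of a $p\times p$ table is assigned $w$ coordinates. The sum of their $w\ell$ digits, modulo $M$, encodes a *flag* in $\{0,1\}$ and a *pointer*, which is either a table position or null.

*Signs.* There are $rp^2w$ further coordinates. For $1\le m\le rp$, let $\chi_m=\pm1$ be the parity of the $mU$ digits of the first $mpw$ of them.

A column of the table is *marked* if all of the following hold:

- all its flags are 1;
- exactly one of its pointers is not null;
- following pointers from that entry for $p-1$ steps visits an entry with flag 0 in every other column.

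If a column has all flags equal to 1, no other column can be marked.

Let $\varepsilon=1/(2N)$. If $S=\{m_1<\dots<m_p\}$ has exactly $p$ elements and column $q$ is marked, set

$$f=\varepsilon^{m_q}\chi_{m_q}.$$

Set $f=0$ at all other pixels. We use the penalties $\lambda_m=\varepsilon^{2m+1}$, for $1\le m\le rp$.

### 7.2 A Good Tree for Each Penalty

Fix $m$. Read $S$, and stop if $|S|\ne p$ or $m_1>m$. Otherwise let $q$ be the largest index with $m_q\le m$. Read columns $q,q-1,\dots,1$ until one is found whose flags are all 1, and stop if there is none. If that column is $q'$, read at most $p-1$ more entries to decide whether it is marked. If it is, read $\chi_{m_{q'}}$.

Since $m_{q'}+(q-q')\le m$, this tree has depth at most $rp+(m+2)U$. It computes $f\,1_{\{|f|\ge\varepsilon^m\}}$ exactly. Its squared error is therefore at most $N\varepsilon^{2m+2}\le\lambda_m$, and

$$K(\lambda_m)\le\lambda_m\,2^{(m+2)U+rp+1}. \tag{7.1}$$

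### 7.3 No Tree Serves $p$ Penalties

**Lemma 7.1** *For every complete tree $T$ and every $p$-element set $S\subseteq\{1,\dots,rp\}$, some $m\in S$ satisfies*

$$K_T(\lambda_m)\ge\lambda_m\,p^{-1}\,2^{(m+p)U-p^2M}. \tag{7.2}$$

**Proof.** We walk down $T$ at random. Answer the selector digits according to $S$. Answer every other digit by a fair coin, except the last $M-1$ digits to be read in each table entry.

When the first of those $M-1$ digits is requested, say that the entry is *opened*. They suffice to produce any residue modulo $M$. Fix them deterministically to give the following value, where $\pi$ points to the entry most recently given flag 0, or is null if there is none.

- If its column has another unopened entry, give flag 1 and a null pointer.
- If it is the last entry of its column but not of the table, give flag 0 and pointer $\pi$.
- If it is the last entry of the table, give flag 1 and pointer $\pi$.

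The walk ends at a pixel $z$ where the column of the last opened entry is marked. Some column $q$ is the marked one with probability at least $1/p$. Put $m=m_q$.

The right side of (7.2) is at most $N\lambda_m$. So it suffices to bound the size of a pruning $P$ whose squared error is below $N\lambda_m=\varepsilon^{2m}/2$. No leaf of such a pruning contains two values of $f$ that differ by $\varepsilon^m$ or more.

Consider a walk that marks column $q$, so that $f(z)=\pm\varepsilon^m$. Let $L$ be the leaf of $P$ containing $z$. All $mU$ digits of $\chi_m$ have been read on the way to $L$, since otherwise $L$ would contain the value $-f(z)$.

Every table entry has also been opened by then. Otherwise we could change the last entry of $z$ to have flag 0 while staying in $L$. Every column would then contain a 0, so $L$ would contain the value 0.

The path to $L$ thus involves at least

$$mU+p^2(w\ell-M)=(m+p)U-p^2M$$

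coin tosses. All other answers are determined by the preceding ones. Hence each such leaf is reached with probability at most $2^{-(m+p)U+p^2M}$. Together these leaves have probability at least $1/p$, which gives the required bound on $|P|$. $\square$

Given $r$ trees, assign each of the $rp$ penalties to the tree that is best for it. Some tree receives at least $p$ penalties. By Lemma 7.1 and (7.1),

$$\log_2\Lambda_r(n,d)\ge(p-2)U-p^2M-rp-1-\log_2p=\frac{d\ell}{r+1}-O_r(d^{4/5}\ell).$$

Since $\log_2N=d\ell$, Theorem 1.2 follows. $\square$

## 8 Discussion

### 8.1 Clarifications

The lower bounds concern trees held fixed while the penalty varies. This is the situation in a cost-complexity pruning sequence, or when successive approximations are transmitted in one basis. A tree grown afresh from data at each noise level is not so constrained. There is therefore no conflict with the oracle inequalities of [8].

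The upper bound of Theorem 1.1 uses near-optimal partitions of the given array. It makes no claim about greedy growing.

### 8.2 Extensions

The planar exponent is unchanged if cuts between any two adjacent rows or columns are allowed, both in $K$ and in the $r$ trees. For the lower bound, Lemma 3.1 already covers such trees.

For the upper bound, each rectangle of pixels is a disjoint union of at most $4\ell^2$ dyadic rectangles. A tiling by dyadic rectangles is always recursive [10]: if it has more than one tile, it cannot contain both a tile of full width and a tile of full height, so one midline cuts no tile. Allowing general cuts thus lowers $K(\lambda)$ by a factor of at most $4\ell^2$.

We have not determined the exact logarithmic factors in Theorem 1.1, or the exponent in a fixed dimension $d\ge3$.

### 8.3 Related Work

*Optimal Trees.* The criterion (1.1), the library of bases and the use of hereditary covers are from Donoho [8], building on [4, 7]. Later risk bounds for optimized partitions include those of Akakpo [1], Chatterjee and Goswami [5], and Xu, Ghosh and Tan [12]. In that work the partition is selected separately at each noise level or sample size.

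*Libraries of Partitions.* Petrushev [11] develops approximation theory for hierarchies of anisotropic dyadic partitions. As we recall it, the qualitative question of whether one hierarchy can be near-best for every number of terms already appears in that line of work, and we claim no priority for it. We know of no earlier treatment of the tradeoff between the number of trees and the loss in (1.1).

*The Cost of Nesting.* Comparing a nested family with separately optimized solutions is an established theme. Examples are incremental medians [6], the price of hierarchical clustering [2], and the paths of models studied by Bertsimas, Delarue, Jaillet and Martin [3]. The geometric spacing of sizes in Section 2 is standard in such problems.

*Query Complexity.* The marked columns and the rule for answering queries in Section 7 are due to Göös, Pitassi and Watson [9]. Encoding a symbol by a modular sum is a standard way to convert depth bounds into size bounds. What we add is the assignment of columns to penalties, with sign patterns of graded cost, which turns their query bound into the sharp limiting exponent $1/(r+1)$.

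## 9 Appendix: Proofs

### 9.1 Proof of Lemma 3.1

Stop each branch at its first node $I\times J$ with $|I|<4/k$ or $|J|<2/\rho$. The root satisfies neither condition, and a cut changes only one side. So each stopping node is of exactly one of two kinds:

- *tall*, with $|I|<4/k$ and $|J|\ge2/\rho$;
- *wide*, with $|I|\ge4/k$ and $|J|<2/\rho$.

One kind covers at least half the square. We use twice the following fact: in an interval at least two grid cells long, the whole cells cover at least a third of its length.

Let $g$ be constant on the $m$ cells of a pruning. Each cell is nested with, or disjoint from, each stopping node.

*Suppose the tall nodes cover at least half.* In a tall node $I\times J$, take every block contained in $J$ and divide its ribbon into periods $D$ of $v$. The sets $I\times D$ are disjoint. Their total area, over all tall nodes, is at least $1/(6\rho)$, and each has area at most $8/(k\rho^2s)$.

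Say that $I\times D$ is *hit* if a cell inside its stopping node has a $y$-endpoint interior to $D$. Each cell hits at most two of these sets. If $m\le k\rho s/192$, the hit sets have total area at most $1/(12\rho)$.

On a set that is not hit, $g$ is constant along each column, while $G=\pm\beta$ has mean zero along each column. So the error there is at least $\beta^2$ times the area. This gives alternative 2.

*Suppose the wide nodes cover at least half.* Use the sets $D\times(J\setminus Y)$, where $D$ runs over the dyadic intervals of length $2/k$ contained in $I$. Their total area is at least $\frac13(\frac12-\frac1\rho)\ge\frac1{12}$, and each has area at most $4/(k\rho)$.

Define hits using $x$-endpoints. If $m\le k\rho/192$, the hit sets have total area at most $1/24$. On every other set, $g$ is constant along rows and $G=\pm\alpha$ has mean zero along rows. This gives alternative 1. $\square$

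### 9.2 Proof of Lemma 4.1

(a) The two nodes intersect and are split differently, so one is a proper descendant of the other. But proper descendants of the first have $x$-side strictly inside $I$, and proper descendants of the second have $y$-side strictly inside $J$. Both possibilities are excluded.

(b) A broken row meets a leaf whose $x$-side lies strictly inside $I$. The last ancestor of that leaf with $x$-side $I$ is an $x$-split node $I\times J'$. It meets $I^+\times J$, which cannot be its proper descendant. Hence $I\times J'\subseteq I^+\times J$. $\square$

### 9.3 Proof of Lemma 4.2

Let $P_0$ be the trivial tree. For $j\ge1$, put $P_j=P_{j-1}$ if the squared error of $P_{j-1}$ is at most $2e_j$. Otherwise let $P_j$ attain $e_j$. Then $P_j$ has squared error at most $2e_j$, and every change of tree at least halves the error.

Let $\mu_j(R)$ be the sum of $\|f-f_P\|_R^2$ over the distinct trees $P$ among $P_j,P_{j+1},\dots$. Its total mass is at most $2e_j(1+\frac12+\frac14+\cdots)=4e_j$. $\square$

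### 9.4 Proof of Lemma 4.3

On $R=I\times J$ we have $f_{P_i}(x,y)=g(y)$. Let $Z\subseteq I$ index the columns unbroken by $P_{i'}$. On $Z\times J$ we have $f_{P_{i'}}(x,y)=\gamma(x)$. Let $c$ be the average of $\gamma$ over $Z$. For each $y\in J$, Jensen's inequality gives

$$|g(y)-c|^2\le\frac1{|Z|}\sum_{x\in Z}|g(y)-\gamma(x)|^2\le\frac h{|I|}\sum_{x\in I}|f_{P_i}(x,y)-f_{P_{i'}}(x,y)|^2.$$

Summing over the pixels of $R$, we get

$$\|f_{P_i}-c\|_R^2\le h\,\|f_{P_i}-f_{P_{i'}}\|_R^2\le4h\,\mu_j(R).$$

Therefore $\|f-c\|_R\le(1+2\sqrt h)\sqrt{\mu_j(R)}\le3\sqrt{h\,\mu_j(R)}$. $\square$
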